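# The Symmetry Groups of One-Dimensional Rotary Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Hong et al. showed that row-major RoPE does not certify the $D_4$ symmetry of a Sudoku board. We ask which symmetries one-dimensional positions *can* certify when the position IDs, the frequencies and the action on heads and channels are all free. For RoPE that gives distinct cells distinct codes, there are exactly two families: affine groups of $\mathbb Z/M$ and finite affine groups of $\mathbb Z^2$. Integer IDs give exactly the first family. In particular, row-major RoPE can certify quarter turns, and a row stride $s$ admits a $D_4$ certificate if and only if $s$ is a quadratic irrational. Stride $9$ fails and stride $\sqrt{82}$ succeeds. We then prove that the symmetries of arbitrary key-distinguishing relative scores are also affine modulo one integer, provided that few IDs are skipped. It follows that $D_4$ costs $n^{1/2+o(1)}$ skipped IDs on an even $n\times n$ board and $\Theta(n^2)$ on an odd one.

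## 1. Introduction

A language model sees a structured object through one number per token, its position ID. A symmetry of the object permutes these numbers, usually in a way that destroys their differences.

Hong et al. (2026) studied this mismatch in diffusion language models, whose Sudoku answers change when the board is rotated or reflected. They proved that a $D_4$-equivariant row-major head on the $9\times9$ board can distinguish only three classes of offsets. Their theorem fixes the group and the layout, treats one head, and lets the group act on positions alone.

We remove these four restrictions and reverse the question: **which permutation groups can one-dimensional relative attention certify while still telling the cells apart?** The obvious symmetries are reversal and cyclic shifts. There are many more, because a permutation may exchange one rotary frequency for another. They can nevertheless be listed completely.

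The contributions are as follows.

- We classify the permutation groups that RoPE can certify, for real and for integer IDs (Theorem 4.1). The classification also applies to nondegenerate multi-head layers with fixed weights (Proposition 4.2).
- For arbitrary relative scores, we give the exact list on consecutive IDs (Theorem 4.3). We prove that the affine structure persists when a small constant fraction of the IDs is skipped (Theorem 4.4).
- For square boards, we determine the admissible row strides and show that the cost of $D_4$ on integer IDs depends on the parity of the side (Section 5).

## 2. Related Work

**Row-Major Rigidity.** Theorem 4.2 of Hong et al. (2026) is the closest result. They remark that a nontrivial channel action changes their tying condition, but do not analyze it. We adopt their component-level notion of a certificate and their use of the self-edge to cancel the softmax normalizer.

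**Equivariant Attention.** Romero & Cordonnier (2021), Islam et al. (2026) and Fu et al. (2026) build equivariant attention from spatial coordinates. Permuting a symmetric set of frequencies is an idea from this literature. Ông & Bökman (2026) characterize the equivariant weights of multi-head attention for a given channel action, without a positional mechanism. Tran et al. (2026) determine when two RoPE layers agree on all sequence lengths. The linear-independence step in Proposition 4.2 is a fixed-layout version of results in these last two papers. None of these works asks which token permutations a one-dimensional encoding admits.

**Arithmetic of Positions.** Non-integer IDs are used in position interpolation (Chen et al., 2023). Placing $\mathbb Z^2$ on a line of quadratic slope is classical in the theory of model sets (Meyer, 1972). In-place matrix transposition uses multiplication modulo $n^2-1$ (Cate & Twigg, 1977), and our quarter-turn identity is its elementary analogue. Brualdi & Dahl (2020) study the consecutive differences of permutations, which drive Theorem 4.3. Theorem 4.4 is in the spirit of rigidity results for Freiman homomorphisms (Tao & Vu, 2006), except that no target group is given and the modulus must be recovered.

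## 3. Certified Symmetries

### 3.1. Layouts and Operators

Let $X$ be a set of $N\ge3$ cells. A *layout* is an injection $p:X\to\mathbb R$, with offsets $d(u,v)=p(v)-p(u)$. A *relative-score operator* has finitely many unmasked heads:

$$A^h(Q,K)_{uv}=\operatorname{softmax}_v\,\ell^h_{d(u,v)}(Q_u,K_v),\qquad \operatorname{Att}(Q,K,V)=\big(A^h(Q,K)V^h\big)_h .$$

Here $Q_u,K_u,V_u$ collect the channels of all heads, and the $\ell^h_d$ are arbitrary real-valued functions. We call the tuple $\ell_d=(\ell_d^h)_h$ the *colour* of a nonzero offset $d$.

For a permutation $g$ of $X$, put $(\Pi_gZ)_{gu}=Z_u$. We call $g$ a *symmetry* if there are invertible matrices $\alpha,\beta,\gamma,\gamma'$, applied at every cell, such that

$$\operatorname{Att}(\Pi_g\alpha Q,\Pi_g\beta K,\Pi_g\gamma V)=\Pi_g\gamma'\operatorname{Att}(Q,K,V)\qquad\text{for all }Q,K,V. \tag{1}$$

These matrices may mix heads. The operator *certifies* a permutation group $G$ if every $g\in G$ is a symmetry. The setting of Hong et al. is one head with identity matrices.

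A *rotary operator* has scores $\ell^h_d(q,k)=q_h^\top R^h_dk_h$ (Su et al., 2023). The matrix $R_t=\bigoplus_hR_t^h$ rotates its $j$-th plane by $2\pi\theta_jt$, where $\theta_1,\dots,\theta_m$ are arbitrary real frequencies. We call $R_{p(u)}$ the *code* of $u$.

### 3.2. Losslessness

An operator that ignores position certifies every group, so some nondegeneracy is needed. We call an operator *lossless* if, for each query $u$, the colours $\ell_{d(u,v)}$ with $v\ne u$ are distinct.

For a rotary operator this says only that distinct cells have distinct codes. Depth cannot make up for a failure of this condition. If two cells hold the same token and share their codes in every layer, their hidden states remain equal throughout the network.

## 4. Classification

All proofs are in Appendix A.

### 4.1. Rotary Attention Has Two Families of Symmetries

Call $(X,G)$ *modular* if $X$ embeds equivariantly in some $\mathbb Z/M$ on which $G$ acts by invertible affine maps $t\mapsto at+c$. Call it *planar* if the same holds with $\mathbb Z^2$ in place of $\mathbb Z/M$.

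**Theorem 4.1 (Symmetry groups of RoPE).** *Let $G$ be a permutation group on $X$.*

1. *Some lossless rotary operator on a real layout certifies $G$ if and only if $(X,G)$ is modular or planar.*
2. *Some lossless rotary operator on an integer layout certifies $G$ if and only if $(X,G)$ is modular.*
3. *If $G$ is nonabelian and $(X,G)$ is not modular, every layout as in part 1 lies in a real quadratic field after a shift and a rescaling.*
4. *If three frequencies are linearly independent over $\mathbb Q$, then on any layout the only possible symmetries are the identity and the reversal $p(gu)=\mathrm{const}-p(u)$.*

**Practical meaning.** Groups in both families have abelian commutator subgroup. Hence no choice of IDs and frequencies losslessly certifies the rotations of a cube. The same holds for the full group of Sudoku cell symmetries, which contains $S_3\wr S_3$.

In the positive cases, $G$ acts on channels by permuting rotary planes. Composing the operator with equivariant tokenwise layers gives an equivariant denoiser. If the unmasking rule treats cells symmetrically, the sampler then has zero view leakage in the sense of Hong et al.

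Condition (1) ranges over all $Q,K,V$. Fixing nondegenerate weights and summing the heads creates no further symmetries.

**Proposition 4.2 (Layers with fixed weights).** *Consider the layer*

$$F(x)_u=\sum_h\sum_v\operatorname{softmax}_v\!\big((A_hx_u)^\top R_{d(u,v)}B_hx_v\big)\,W_hx_v ,$$

*whose heads share one frequency list. Assume that each stacked matrix $\binom{A_h}{B_h}$ has full row rank, that each $W_h\neq0$, and that the quadratic forms $z\mapsto(A_hz)^\top B_hz$ are distinct. If $F(\Pi_g\rho x)=\Pi_g\rho'F(x)$ for all $x$, with $\rho,\rho'$ invertible, then $g$ is a symmetry of the one-head rotary operator with these frequencies.*

### 4.2. Arbitrary Scores Are Also Confined to Affine Maps

A general score table has no group structure built in. On consecutive IDs it nevertheless has no more symmetries than RoPE, even under a hypothesis weaker than losslessness.

**Theorem 4.3 (Consecutive IDs).** *Let $X=\{1,\dots,N\}$ and $p(u)=u$. Suppose that for every query $u<N$, the key $u+1$ has a different colour from every other key $v\neq u$. If the operator certifies $G$, then one of the following holds:*

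- *every $g\in G$ has the form $u\mapsto au+c \pmod N$;*
- *every $g\in G$ has the form $u\mapsto au \pmod{N+1}$.*

*Each of these two full groups is certified by a lossless rotary operator on this layout.*

### 4.3. Stability Under Skipped IDs

An integer layout *skips* $b=\max p-\min p+1-N$ IDs. Skipped IDs are not attended, as with masked padding.

**Theorem 4.4 (Stability).** *Suppose that a lossless relative-score operator certifies $G$ on an integer layout with $b\le N/400$. Then there is an integer $M$ with $N\le M\le N+7b+1$ such that $p \bmod M$ embeds $X$ equivariantly in $\mathbb Z/M$, with $G$ acting by invertible affine maps.*

The hypothesis is optimal up to the constant. Odd boards are not modular, yet they admit lossless $D_4$ certificates with $b<N$ (Theorem 5.3).

## 5. Square Boards

Let $X=\{0,\dots,n-1\}^2$ with $n\ge3$, and write a cell as (row, column) $=(x,y)$.

### 5.1. Quarter Turns Need No Change of Layout

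Use the row-major IDs $p=nx+y+1$. The quarter turn $(x,y)\mapsto(y,n-1-x)$ sends $p$ to

$$ny+n-x\equiv np \pmod{n^2+1}.$$

Let $j$ range over any set of residues that contains $1$ and is closed under multiplication by $n$. By Appendix A.2, the frequencies $j/(n^2+1)$ give a lossless operator that certifies all four rotations. For Sudoku the frequencies are multiples of $1/82$.

### 5.2. The Full Group Needs a Quadratic Stride

**Corollary 5.1 (Row strides).** *Let $p(x,y)=sx+y$ be a layout. Some lossless rotary operator on it certifies $D_4$ if and only if $s$ is a quadratic irrational. For every other $s$, any rotary operator certifying $D_4$ has codes that depend only on $(x,y)\bmod 2$.*

For example, take $s=\sqrt{82}\approx9.06$ and the frequencies $1$ and $\sqrt{82}$. Modulo $1$, their phases are $\sqrt{82}\,x$ and $\sqrt{82}\,y$. This is exactly axial two-dimensional RoPE (see Heo et al., 2024), obtained from scalar IDs.

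The customary frequencies are $\theta_j=10000^{-2j/r}/2\pi$ for $0\le j<r/2$, where $r$ is the head dimension. They show both possible behaviours.

- For $r=16$, take $p=2\pi\,10^{7/2}(\sqrt{10}\,x+y)$. The eight phases are $10^i\sqrt{10}\,x$ and $10^i\sqrt{10}\,y$ for $0\le i\le3$. Swapping and reflecting planes then certifies $D_4$.
- For $r=32,64,128$, the frequencies include three proportional to $1,10^{-1/4},10^{-1/2}$. These are independent over $\mathbb Q$, so by Theorem 4.1(4) no choice of IDs gives more than reversal.

### 5.3. Integer IDs Separate Even and Odd Boards

**Corollary 5.2 (Odd boards).** *Let $n$ be odd. If a rotary operator certifies $D_4$ on any integer layout, then each cell has the same code as its image under the half turn.*

A Sudoku denoiser built from such operators and tokenwise layers therefore gives identical predictions at two masked antipodal cells. This includes pairs in the middle row, whose digits must differ.

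General scores can avoid this obstruction by skipping IDs. Let $b(n)$ be the least $b$ over all integer layouts on which some lossless relative-score operator certifies $D_4$.

**Theorem 5.3 (Parity law).** *There is an absolute constant $C$ such that, for all $n\ge3$,*

$$\frac{\sqrt n}{9}\le b(n)\le C\sqrt n\,\log^2n\quad(n\text{ even}),\qquad\qquad \frac{n^2}{400}<b(n)\le(n-1)^2\quad(n\text{ odd}).$$

*For even $n$, the upper bound is achieved by a rotary operator.*

**Practical meaning.** The difference comes from the centre cell. Affine maps of $\mathbb Z/M$ with a common fixed point commute, and $D_4$ is not abelian.

## 6. Limitations & Discussion

The results concern exact symmetries of unmasked attention, and we report no experiments. They do not exclude approximate equivariance or degenerate layers outside Proposition 4.2. Nor do they exclude a deep network that is equivariant although its layers are not; Shahverdi et al. (2026) give identifiability conditions under which equivariance must be layerwise.

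The planar operators coincide with two-dimensional RoPE. What is new is that scalar IDs realize them exactly, and realize nothing outside the two families.

The constant $1/400$ is not optimized, and for $n=9$ Theorem 5.3 gives only $1\le b(9)\le64$. A factor of $\log^2n$ remains open for even boards.

## 7. Conclusion

The symmetries of lossless one-dimensional RoPE are modular or planar. On nearly consecutive integer IDs, every lossless relative score has only modular symmetries. For Sudoku, suitable frequencies certify the rotations in the usual layout. A rotary certificate for all of $D_4$ requires leaving the integers, and a quadratic row stride suffices.

## A. Proofs

### A.1. Symmetries preserve equality of colours

**Lemma A.1.** *If $g$ is a symmetry, then for $u\ne v$ and $u'\ne v'$,*

$$\ell_{d(u,v)}=\ell_{d(u',v')}\iff \ell_{d(gu,gv)}=\ell_{d(gu',gv')}. \tag{2}$$

*If the operator is rotary, then also*

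$$R_{d(gu,gv)}=\beta R_{d(u,v)}\beta^{-1}\qquad\text{for all }u,v. \tag{3}$$

*Conversely, (3) makes $g$ a symmetry of the one-head rotary operator.*

*Proof.* Taking $V$ constant across cells in (1) gives $\gamma=\gamma'$. Call $(h',h)$ a *matched* pair of heads if the corresponding block of $\gamma$ is nonzero. Since $\gamma$ is invertible, every head occurs in a matched pair on each side.

Comparing coefficients of $V_v$ in (1) shows that matched heads satisfy

$$A^{h'}(\Pi_g\alpha Q,\Pi_g\beta K)_{gu,gv}=A^h(Q,K)_{uv}.$$

Divide by the same identity at $v=u$ and take logarithms. For $u\ne v$ and all $q,k,k_0$, this gives

$$\ell^{h'}_{d(gu,gv)}(\alpha q,\beta k)-\ell^h_{d(u,v)}(q,k)=\ell_0^{h'}(\alpha q,\beta k_0)-\ell^h_0(q,k_0). \tag{4}$$

The right side does not depend on $(u,v)$, which proves (2).

For a rotary operator, setting $k_0=0$ shows that both sides of (4) vanish identically. Let $E_h$ be the projection onto the channels of head $h$. The right side gives $\alpha^\top E_{h'}\beta=E_h$, so the matching is a bijection. Summing over matched pairs gives $\alpha^\top\beta=I$ and $\alpha^\top R_{d(gu,gv)}\beta=R_{d(u,v)}$. This is (3).

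For the converse, take $\alpha=\beta^{-\top}$ and $\gamma=\gamma'=I$. □

### A.2. Rotary constructions

Suppose that $X$ lies in an abelian group on which $G$ acts affinely, with linear parts $\varphi_g$. Let $\Omega$ be a finite set of characters with values in $\mathbb R/\mathbb Z$, closed under $\chi\mapsto\chi\circ\varphi_g$. Suppose that $R_{d(u,v)}$ has one plane for each $\chi\in\Omega$, with phase $\chi(v-u)$. Sending plane $\chi$ to plane $\chi\circ\varphi_g^{-1}$ then defines a permutation representation of $G$ that satisfies (3). It remains to realize such characters by frequencies.

**Modular case.** Use integer representatives as IDs. The frequency $j/M$ realizes the character $t\mapsto jt/M$. Let $j$ range over a set that contains $1$ and is closed under the multipliers of $G$. The frequency $1/M$ makes the operator lossless.

**Planar case.** Let $s$ be irrational with $As^2+Bs+C=0$, where $A\ne0$ and $A,B,C\in\mathbb Z$. Put $p(x,y)=sx+y$. For integers $i,j$,

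$$\big(iA+j(As+B)\big)(sx+y)\equiv As\,(ix+jy)\pmod 1 .$$

Let $(i,j)$ range over the orbits of $(1,0)$ and $(0,1)$ under the transposed linear parts of $G$. The operator is lossless because $As$ is irrational.

This proves the "if" directions of Theorem 4.1(1), Theorem 4.1(2) and Corollary 5.1, and the last sentence of Theorem 4.3.

### A.3. Rotary classification

**Lemma A.2.** *Let $p(x,y)=sx+y$ on $\mathbb Z^2$. Let $G_0\le GL_2(\mathbb Z)$ have integer span containing $\nu M_2(\mathbb Z)$ for an integer $\nu\ge1$. Suppose that for each $\varphi\in G_0$ the representations $z\mapsto R_{p(\varphi z)}$ and $z\mapsto R_{p(z)}$ are equivalent. If $s$ is not a quadratic irrational, then $R_{p(\nu z)}=I$ for all $z\in\mathbb Z^2$.*

*Proof.* Identify characters of $\mathbb Z^2$ with points of $(\mathbb R/\mathbb Z)^2$. The characters of $z\mapsto R_{p(z)}$ are $\pm(s\theta_j,\theta_j)$. They lie in the subgroup

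$$S=\{(\xi_1,\xi_2):\xi_1-s\xi_2\in\mathbb Z+s\mathbb Z\}.$$

They are permuted by $G_0$, so the subgroup they generate is stable under $\nu M_2(\mathbb Z)$.

Let $\xi$ represent either coordinate of one of these characters. Then $(\nu\xi,0)$ and $(0,\nu\xi)$ lie in $S$, so both $\nu\xi$ and $s\nu\xi$ lie in $\mathbb Z+s\mathbb Z$.

If $s$ is irrational, write $\nu\xi=i+js$. Then $js^2\in\mathbb Z+s\mathbb Z$, which forces $j=0$. If $s=a/c$ in lowest terms, then $\nu\xi=i/c$ with $c\mid ai$, so $c\mid i$. In both cases $\nu\xi\in\mathbb Z$. □

*Proof of Theorem 4.1.* Let a lossless rotary operator certify $G$. The set $\mathcal N=\{t:R_t=I\}$ is a proper closed subgroup of $\mathbb R$, so it has rank $0$ or $1$. Let $\Lambda$ be generated by $\mathcal N$ and the offsets, and put $\mathcal C=\Lambda/\mathcal N\cong\{R_\lambda:\lambda\in\Lambda\}$.

By (3), conjugation by $\beta$ induces an automorphism $\varphi_g$ of $\mathcal C$ with $\varphi_g(d(u,v))=d(gu,gv)$. The offsets generate $\mathcal C$, so $g\mapsto\varphi_g$ is a homomorphism. Fix a cell $o$. By losslessness, $u\mapsto d(o,u)$ embeds $X$ in $\mathcal C$. The embedding is equivariant for the affine action $\lambda\mapsto\varphi_g\lambda+d(o,go)$.

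*Case 1: $\mathcal C$ is finite.* Then $\mathcal C$ is a finite subgroup of a circle, hence cyclic, and $(X,G)$ is modular.

*Case 2: $\mathcal C$ is infinite and every $\varphi_g=\pm1$.* Then $G$ acts on $\mathbb R/\mathcal N$ by maps $t\mapsto\pm t+c$. If $\mathcal N=0$, reduce modulo a large real number. In either case $X$ embeds in a circle, rescaled to $\mathbb R/\mathbb Z$, on which $G$ acts by isometries.

If $G$ contains a reflection, put the origin at one of its fixed points. Since $G$ is finite, all the constants $c$ are now rational, and so is every point with nontrivial stabilizer. Move each free orbit slightly to a rational free orbit, keeping the orbits disjoint. Clearing denominators shows that $(X,G)$ is modular.

*Case 3: $\mathcal C$ is infinite and some $\varphi_g\neq\pm1$.* Put $\omega=(\theta,-\theta)\in\mathbb R^{2m}$, and let

$$\Gamma=\{(\lambda,\lambda')\in\Lambda^2:\varphi_g(\lambda+\mathcal N)=\lambda'+\mathcal N\}.$$

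Equivalent representations have the same multiset of characters. Hence some rearrangement $\omega'$ of the entries of $\omega$ satisfies

$$\lambda'\omega-\lambda\omega'\in\mathbb Z^{2m}\qquad\text{for all }(\lambda,\lambda')\in\Gamma. \tag{5}$$

If $\omega'$ were parallel to $\omega$, equality of norms would give $\omega'=\pm\omega$, and hence $\varphi_g=\pm1$. So the two vectors are independent, and (5) embeds $\Gamma$ in the integer points of a real plane. Therefore

$$\operatorname{rank}\mathcal C+2\operatorname{rank}\mathcal N=\operatorname{rank}\Gamma\le2 .$$

Since $\mathcal C$ is infinite, $\mathcal N=0$. Since $\varphi_g\ne\pm1$, the rank of $\mathcal C$ is not $1$. Thus $\mathcal C=\Lambda\cong\mathbb Z^2$, and $(X,G)$ is planar. This proves part 1.

Integer offsets generate a group of rank $1$, which excludes Case 3. This proves part 2.

For part 3, we must be in Case 3. Rescale so that $\Lambda=s\mathbb Z+\mathbb Z$. The map $g\mapsto\varphi_g$ is injective, because a translation preserving a finite set of reals is trivial. Its image is therefore a finite nonabelian group, which is irreducible on $\mathbb C^2$. By Burnside's theorem it contains four linearly independent matrices, so its integer span contains some $\nu M_2(\mathbb Z)$. Since $\mathcal N=0$, Lemma A.2 forces $s$ to be quadratic.

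For part 4, the hypothesis gives $\mathcal N=0$, so the operator is lossless and $\mathcal C$ is infinite. In Case 3 the plane containing $\omega$ is spanned by two integer vectors. The frequencies would then span at most two dimensions over $\mathbb Q$. So Case 2 holds with $\mathcal N=0$, which is the claim. □

*Proof of Corollary 5.1.* The integer span of $D_4\le GL_2(\mathbb Z)$ contains $2M_2(\mathbb Z)$. Identity (3) holds for the displacements $(1,0)$ and $(0,1)$, and hence on all of $\mathbb Z^2$. If $s$ is not a quadratic irrational, Lemma A.2 with $\nu=2$ shows that the codes depend only on $(x,y)\bmod2$. For $n\ge3$ this contradicts losslessness. □

*Proof of Corollary 5.2.* The matrices $R_{d(u,v)}$ generate a cyclic group. As above, (3) makes $D_4$ act on it by automorphisms; losslessness is not needed for this. Automorphisms of a cyclic group commute, and the half turn $g$ is a commutator in $D_4$. So $g$ acts trivially. It also fixes the centre $o$, which gives $R_{d(o,gu)}=R_{d(o,u)}$. □

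### A.4. Layers with fixed weights

*Proof of Proposition 4.2.* Fix a query $u$ and write $q=x_u$. At this query, a head is described by its *score data*: a quadratic form $\sigma(q)$ for the self-edge, and nonzero matrices $M_v$ for $v\ne u$. It contributes

$$W\,\frac{e^{\sigma}q+\sum_{v\ne u}e^{t_v}x_v}{Z},\qquad Z=e^{\sigma}+\sum_{v\ne u}e^{t_v},\qquad t_v=a_v^\top x_v,\quad a_v=M_v^\top q .$$

We first show that if heads with distinct score data sum to zero, then every $W$ is zero. Fix a generic $q$, so that the tuples $(\sigma,(a_v)_v)$ are distinct and every $a_v\ne0$. Clear denominators and let the $x_v$ be complex. For one head, consider the nonempty smooth hypersurface $Y=\{Z=0\}$.

Suppose that the denominator $Z'$ of another head vanishes on an open piece of $Y$. The two gradients are proportional there. So $a'_v=\kappa_va_v$ with $\kappa_v\ne0$, and $\kappa_ve^{(\kappa_v-1)t_v}$ is independent of $v$ on that piece.

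If some $\kappa_v\ne1$, an open piece of $\{\sum_v e^{t_v}=-e^\sigma\}\subset\mathbb C^{N-1}$ lies in a hyperplane. Its normal $(e^{t_v})_v$ then has constant direction and constant nonzero sum, so $t$ is locally constant. This is impossible in dimension $N-2\ge1$. Hence every $\kappa_v=1$, and then $\sigma=\sigma'$, a contradiction.

It follows that $W(e^\sigma q+\sum_ve^{t_v}x_v)$ vanishes on a dense subset of $Y$, and hence on $Y$. Adding to one $x_v$ a vector $z$ with $a_v^\top z\in2\pi i\mathbb Z$ preserves $Y$, so $Wz=0$. Such vectors span the whole space, so $W=0$.

Apply this to $F(\Pi_g\rho x)_{gu}=\rho'F(x)_u$. The first head on the right has a nonzero value matrix and differs from the other heads on the right. It must therefore share its score data with some head $h$ on the left:

$$(A_h\rho)^\top R_{d(gu,gv)}B_h\rho=A_1^\top R_{d(u,v)}B_1\qquad(v\ne u).$$

Full row rank gives $A_h\rho=\alpha A_1$ and $B_h\rho=\beta B_1$ with $\alpha,\beta$ invertible. Hence $\alpha^\top R_{d(gu,gv)}\beta=R_{d(u,v)}$ for $v\ne u$.

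Equality of the self-edge forms gives $(A_1q)^\top(\alpha^\top\beta-I)B_1q=0$ for all $q$. The pair $(A_1q,B_1q)$ is arbitrary, so $\alpha^\top\beta=I$. Thus (3) holds for this $u$ and all $v$. Taking quotients of two such identities gives (3) for all pairs. □

### A.5. Consecutive IDs

*Proof of Theorem 4.3.* By hypothesis, the only other offset that can share the colour of offset $1$ is $1-N$. So each query has at most one key of this colour.

Let $g\in G$. By (2), the steps $g(u+1)-g(u)$ all have one colour, and each query has at most one key of that colour too. Two offsets of the same sign occur at a common query. So do offsets $e>0>e'$ with $e-e'<N$. The steps therefore take either one value, or two values $a>0>a-M$ with $M\ge N$.

With one value, $g$ is the identity or the reversal, and both are affine modulo $N$. With two values, counting the pairs at those offsets gives

$$N-1\le(N-a)+(N-(M-a)).$$

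So $M\in\{N,N+1\}$ and $g(u)\equiv au+c\pmod M$. The range of $g$ contains $1$ and $2$, so $a$ is a unit. If $M=N+1$, this affine bijection preserves the nonzero residues, so $c\equiv0$.

Thus $G$ lies in the union of the two stated groups. A group is never the union of two proper subgroups, so $G$ lies in one of them. □

### A.6. Stability

For $b=0$, Theorem 4.4 follows from Theorem 4.3. Assume $b\ge1$. Put $L=N+b\ge401b$, and identify $X$ with a subset of $I=\{0,\dots,L-1\}$.

We say that $e\ge1$ *moves* a partial function $F$ on $I$ if $F(u)\ne F(u+e)$ for some $u$ at which both values are defined.

**Lemma A.3.** *Let $F$ and $F'$ each take exactly two values, on domains that each miss at most $13b$ points of $I$.*

1. *At least $79b$ integers in $[16b,L/2]$ move $F$.*
2. *Some integer in $[16b,L-16b]$ moves both $F$ and $F'$.*

*Proof.* Put $\lambda=\lfloor L/2\rfloor\ge200b$.

(1) Choose consecutive domain points $u_0<u_1$ with different values, so that $u_1-u_0\le13b+1$. After reflecting $I$ if necessary, $u_0+\lambda\in I$. The interval $[u_1+16b,u_0+\lambda]$ contains at least $\lambda-29b-13b\ge158b$ domain points $u$. For each of them, $u-u_0$ or $u-u_1$ moves $F$, and both numbers lie in $[16b,\lambda]$. Each integer arises from at most two points $u$.

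(2) Suppose not. The common domain has at least $375b$ points. Two of them can differ in both $F$ and $F'$ only if their cyclic distance modulo $L$ is below $16b$. So each point differs in both functions from fewer than $32b$ others.

Label the values so that $(0,0)$ is the most frequent value of $(F,F')$. It occurs more than $32b$ times, so $(1,1)$ never occurs. If $(1,0)$ occurs, then $(0,1)$ occurs fewer than $32b$ times. Hence one of the functions, say $F'$, is defined and equal to $0$ at all but $26b+32b=58b$ points of $I$.

Choose $w$ with $F'(w)=1$. One side of $w$ contains at least $\lambda$ points of $I$, so all but $58b$ integers in $[1,\lambda]$ move $F'$. By (1), one of them lies in $[16b,L/2]$ and moves $F$, a contradiction. □

*Proof of Theorem 4.4.* Put $T=L-3b$, and call an offset $e$ *short* if $0<|e|<T$. We claim that

$$\text{distinct short offsets } e>e' \text{ of one colour satisfy } e>0>e' \text{ and } e-e'\ge T. \tag{6}$$

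Otherwise $\{0,e,e'\}$ has diameter below $T$. Then more than $3b$ integers $u$ have $u,u+e,u+e'\in I$, and at most $3b$ of these triples contain a skipped ID. Any remaining triple contradicts losslessness.

For $g\in G$, the two *pieces* of $g$ are its restrictions to $\{u:g(u)<T\}$ and to $\{u:g(u)\ge3b\}$. Let $f$ be a piece with domain $U$. Then $U$ misses at most $4b$ points of $I$, and the values of $f$ lie in an interval of $T$ integers. For $d\ge1$, the function

$$\Delta_df(u)=f(u+d)-f(u)$$

is defined at no fewer than $L-8b-d$ points. Its values are short, and by (2) they have one colour. By (6) it has at most two values. If it has two, they are $e>0>e-M$ with $M\ge T$, and we say that $f$ *splits* $d$ with *gap* $M$.

Call $d$ *small* if $1\le d\le4b+1$. For small $d$, the domain of $\Delta_df$ misses at most $13b$ points of $I$. If a small $d$ is split, counting image pairs gives $L-8b-d\le(T-e)+(T-(M-e))$. Hence

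$$T\le M\le L+6b+1. \tag{7}$$

We will also use the identity

$$\Delta_df(u+e)-\Delta_df(u)=\Delta_ef(u+d)-\Delta_ef(u). \tag{8}$$

It shows that if $e$ moves $\Delta_df$, then $f$ splits $e$ and $d$ with the same gap.

*Step 1: each piece is affine.* Suppose that $f$ splits two small offsets. By Lemma A.3(2) and (8), it splits some $e$ with both gaps, so the gaps are equal. Let $M_f$ be this common gap, or $0$ if $f$ splits no small offset.

For each small $d$, the function $\Delta_df$ is congruent to a constant $a_d$ modulo $M_f$. If $d+1$ is small, $U$ contains a triple $u,u+1,u+1+d$, and so $a_{d+1}\equiv a_d+a_1$. Consecutive points of $U$ differ by a small offset. Therefore

$$f(u)\equiv au+c\pmod{M_f}\qquad(u\in U),$$

with $a=a_1$. The range of $f$ contains two consecutive integers, so $a$ is a unit modulo $M_f$. When $M_f=0$, this means $a=\pm1$.

*Step 2: the modulus is visible in the colouring.* Let $M=M_f>0$, and suppose that $f$ splits some $e\in[16b,L-16b]$. We claim that $e-M$ is a negative short offset and that

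$$\ell_e=\ell_{e-M}. \tag{9}$$

By (7), $13b\le M-e\le L-9b$. So $e-M$ is short, and there are $u,v\in U$ with $v-u=e-M$. The difference $f(v)-f(u)$ is short and congruent to $ae$ modulo $M$.

Since $M\ge T$, this residue class contains at most two short offsets. The two values of $\Delta_ef$ already supply both. Thus $(u,v)$ has the same image offset as some pair at offset $e$, and (2) gives (9).

*Step 3: all pieces have the same modulus.* Let $f,f'$ be pieces of any elements of $G$, with $M_f,M_{f'}>0$. By Lemma A.3(2) and (8), they split a common $e\in[16b,L-16b]$. By (9), the negative short offsets $e-M_f$ and $e-M_{f'}$ have one colour. By (6), $M_f=M_{f'}$.

Let $M$ be this common value, or $M=L$ if every $M_f$ is $0$. Every piece is then the restriction of an invertible affine map modulo $M$. The two pieces of $g$ cover $X$ and share two consecutive integers, so their affine maps agree. An affine map is determined by its values at two consecutive integers, so these maps form an action of $G$.

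*Step 4: the IDs are distinct modulo $M$.* This is clear if $M\ge L$. Otherwise $M=M_f$ for some piece $f$. Since $2M>L$, two congruent IDs would have the form $v$ and $v+M$.

By Lemma A.3(1) and (8), identity (9) holds for at least $79b$ integers $e\in[16b,L/2]$. The points $u=v+M-e$ lie strictly between $v$ and $v+M$, and at most $b$ of them are skipped. From any remaining query $u$, the keys $v+M$ and $v$ have the same colour. This contradicts losslessness.

Hence $M\ge N$. The bound $M\le N+7b+1$ follows from (7), or from $M=L$. □

### A.7. The parity law

*Proof of Theorem 5.3.*

*Odd boards.* If $b(n)\le n^2/400$, Theorem 4.4 makes $D_4$ act faithfully on some $\mathbb Z/M$ by affine maps. These maps all fix the centre cell, so they commute. This is a contradiction.

For the upper bound, use row stride $2n-1$, which skips $(n-1)^2$ IDs. Each offset now determines the two-dimensional displacement. Assign to it the score that the planar operator of Appendix A.2 assigns to that displacement.

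*Even boards, lower bound.* Write $b=b(n)$. If $b>n^2/400$, then $b\ge\max(1,n^2/400)\ge\sqrt n/9$. Otherwise Theorem 4.4 applies with $M=n^2+w$ and $0\le w\le7b+1$.

The diagonal reflection becomes an affine involution $t\mapsto at+c$. It fixes exactly $n$ cells, and therefore $n+j$ residues for some $0\le j\le w$. The number of fixed residues equals $\gcd(a-1,M)$. So $n+j$ divides $n^2+w$, and hence it divides $j^2+w$.

If $w=0$, then $\gcd(a-1,n^2)=n$ and $n^2\mid(a-1)(a+1)$. Thus $n$ divides both $a-1$ and $a+1$, which is impossible for $n\ge3$. So $w\ge1$, and

$$n\le j^2+w\le w^2+w.$$

This forces $w\ge2$, so $b\ge1$ and $w\le8b$. Hence $n\le72b^2$, which gives the bound.

*Even boards, upper bound.* Write $n=2h$. Under $D_4$, the board has $h$ orbits of size four, each containing a cell fixed by transposition. The other cells form $h(h-1)/2$ free orbits.

Let $m_1,m_2$ be odd and coprime, and put $M=4m_1m_2$. On $\mathbb Z/M\cong\mathbb Z/4\times\mathbb Z/m_1\times\mathbb Z/m_2$, let the quarter turn and the transposition act by

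$$(z_0,z_1,z_2)\mapsto(z_0+1,z_1,z_2),\qquad (z_0,z_1,z_2)\mapsto(-z_0,z_1,-z_2).$$

These maps are affine and satisfy the relations of $D_4$. The points with $z_2=0$ form $m_1$ orbits of size four, each containing a point fixed by transposition. The other points form $m_1(m_2-1)/2$ free orbits. The board therefore embeds equivariantly whenever

$$m_1\ge h,\qquad m_1(m_2-1)\ge h(h-1). \tag{10}$$

Appendix A.2 then gives a lossless rotary operator that skips at most $M-n^2$ IDs.

To choose $m_1$ and $m_2$ we use a theorem of Iwaniec (1978): for an absolute constant $C_0$ and every integer $a\ge2$, any interval of length $C_0\log^2a$ contains an integer coprime to $a$. Put $t=h+1$. For large $n$, the theorem gives an integer $i$ with

$$\sqrt n-O(\log^2n)\le i\le\sqrt n-1,\qquad\gcd(t+i,2t)=1 .$$

Then $m_1=t+i$ and $m_2=t-i$ are odd and coprime. Since $i^2+i\le2h$,

$$m_1(m_2-1)=h(h+1)-(i^2+i)\ge h(h-1),$$

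so (10) holds. Finally,

$$M-n^2=4(n+1-i^2)=O(\sqrt n\log^2n).$$

For the finitely many remaining $n$, take any large odd coprime $m_1,m_2$ and enlarge $C$. □
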